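# On Geometric Ergodicity for a Class of Stochastic EM Algorithms: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short, self-contained proof of Ip's theorem that the stochastic difference equation approximating the stochastic EM algorithm is geometrically ergodic with finite second moment, for any number of imputations. One fixed measure is subtracted from the transition kernel at every state, even where the difference is not positive. A single inequality shows that the remainder is a contraction, and both conclusions follow.

**Keywords:** stochastic EM algorithm, geometric ergodicity, signed kernel, stochastic difference equation

## 1 Introduction

Celeux and Diebolt (1985) and Wei and Tanner (1990) replace the E-step of the EM algorithm (Dempster, Laird and Rubin 1977) by simulation, so that the successive estimates form a Markov chain. Ip (2002) approximates this chain by a stochastic difference equation. His main result, Theorem 2, gives growth conditions under which the solution is geometrically ergodic and has a finite second moment. His proof verifies a drift inequality and then quotes two criteria of Tweedie, one for each conclusion.

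The difficulty lies in passing from the drift inequality to a geometric rate. This has been done by renewal theory (Nummelin 1984; Meyn and Tweedie 1993), by coupling (Rosenthal 2002), and by spectral theory (Hervé and Ledoux 2020). The simplest proofs known to us are two contraction arguments. Hairer and Mattingly (2011) introduce an auxiliary metric on the state space, identify its dual with a weighted total variation distance, and estimate the kernel at pairs of states. Cañizo and Mischler (2023) first prove a local coupling lemma by locating the mass of the positive and negative parts of a signed measure. They then combine two norms, either by cases according to their ratio or through a two-dimensional recursion.

This note removes those intermediate steps. The contraction comes from one inequality between measures at a single state, (6) below, integrated once. It requires no pairs of states, auxiliary metric, coupling lemma or second norm.

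Several ingredients are borrowed. Subtracting a common lower bound from a kernel is Doeblin's argument, and tuning a constant in the weight is the idea of Hairer and Mattingly. Bounding an ergodicity coefficient by the norm of a rank-one modification is familiar for matrices (see Ipsen and Selee 2011). When the lower bound holds only on part of the space, it is usually subtracted only there, which leaves a non-negative residual kernel (Nummelin 1984; Hervé and Ledoux 2023). The step we believe to be new is to subtract it everywhere and let the drift absorb the error.

## 2 The Stochastic Difference Equation

For sample size $n$ and $m$ imputations, the model of Ip (2002) is

$$
\theta_{t+1}=M(\theta_t)+\frac{S(\theta_t)}{\sqrt{nm}}\,\varepsilon_{t+1},\qquad \theta_t\in\mathbb R^k. \tag{1}
$$

The EM map $M$ and the positive semi-definite matrix function $S$ are continuous. The errors $\varepsilon_t$ are independent, with a common continuous positive density $f$ that need not be normal. Norms of vectors and matrices are Euclidean, so $\|S\|^2=\operatorname{trace}(S^TS)$.

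Ip's proof uses three assumptions that are not listed in the statement of his theorem. The errors are standardized, with mean zero and identity covariance. The sample size is large enough that $\rho+K/(nm)<1$, where $\rho$ and $K$ are the constants in (C1) and (C2) below. Finally, there is a positive continuous transition density, which means that $S$ is nonsingular.

We keep the first two assumptions in weaker forms, which cannot be dropped. We require that $\sigma^2=E\|\varepsilon_1\|^2<\infty$ and that $\gamma<1$, where

$$
\gamma=\rho^2+\frac{K}{nm}\quad\text{for standardized errors},\qquad
\gamma=\Big(\rho+\sigma\sqrt{\frac{K}{nm}}\Big)^2\quad\text{otherwise}.
$$

We prove the theorem both with and without the third assumption.

Let $P$ be the transition kernel of (1). We write $\mu(h)=\int h\,d\mu$, $Ph(x)=\int h(y)P(x,dy)$ and $\mu P=\int P(x,\cdot)\,\mu(dx)$. For a signed measure $\mu$ and a positive function $V$, put

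$$
\|\mu\|_V=\int V\,d|\mu|=\sup_{|h|\le V}|\mu(h)|.
$$

The remaining definitions are needed only for singular $S$. A Borel set $A$ is *accessible* if for every $x$ there is $t\ge1$ with $P^t(x,A)>0$. The chain is *irreducible* if, for some probability measure $\phi$, all sets of positive $\phi$-measure are accessible. Its maximal irreducibility measure is then $\psi=\sum_{t\ge0}2^{-t-1}\phi P^t$. The chain is *aperiodic* if for no $d\ge2$ are there disjoint non-empty Borel sets $D_i$, indexed modulo $d$, with $P(x,D_{i+1})=1$ for all $x\in D_i$.

## 3 Geometric Ergodicity

**Theorem 1.** *Suppose that there are a compact set $C$ and constants $0<\rho<1$ and $K>0$ such that*

(C1) $\|M(x)\|\le\rho\|x\|$ *for* $x\notin C$,

(C2) $\|S(x)\|^2\le K\|x\|^2$ *for* $x\notin C$,

*and that $n$ is large enough to make $\gamma<1$. Assume one of the following.*

(a) *$S$ is everywhere nonsingular. In this case let $X=\mathbb R^k$.*

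(b) *The chain is irreducible and aperiodic. In this case let $X$ be the support of $\psi$, which is all of $\mathbb R^k$ when the chain is irreducible with respect to Lebesgue measure.*

*Then the chain (1) has a unique stationary distribution $\Psi$ on $X$, and $\Psi$ has a finite second moment. Moreover, there are $R<\infty$ and $0<r<1$ such that*

$$
\int(1+\|y\|^2)\,\big|P^t(x,\cdot)-\Psi\big|(dy)\le R\,(1+\|x\|^2)\,r^t,\qquad x\in X,\ t\ge0. \tag{2}
$$

Since $\gamma$ decreases in $m$, a sample size that suffices for single imputation suffices for every $m$. Case (a) contains everything covered by Ip's proof, and is proved in this section. Case (b) is deduced from the same lemma in Section 4.

**Lemma 1.** *Let $P$ be a Markov kernel on a measurable space, and let $g$ be a finite non-negative measurable function with*

$$
Pg\le\gamma g+b \tag{3}
$$

*for some $0<\gamma<1$ and $b>0$. Suppose that there are $L>2b/(1-\gamma)$ and a non-zero measure $\eta$ with $\eta(1+g)<\infty$ such that*

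$$
P(x,\cdot)\ge\eta\qquad\text{whenever } g(x)\le L. \tag{4}
$$

*Then $P$ has a unique stationary distribution $\Psi$, and $\Psi(g)<\infty$. Moreover, there are $a>0$ and $0<r<1$ such that, with $V=a+g$,*

$$
\|\mu P^t-\Psi\|_V\le r^t\,\|\mu-\Psi\|_V \tag{5}
$$

*for all $t\ge0$ and all probability measures $\mu$ with $\mu(g)<\infty$.*

This is Harris' theorem, with the same threshold for $L$ as in Hairer and Mattingly (2011).

**Proof.** Fix $c$ with $b<c<(1-\gamma)L/2$. Scale $\eta$ down, if necessary, so that $\eta(g)<c$, and choose $a>0$ so that $\eta(V)=c$. For every $x$,

$$
|P(x,\cdot)-\eta|\ \le\ P(x,\cdot)+\Big(\frac{2g(x)}{L}-1\Big)\eta, \tag{6}
$$

because the left side equals $P(x,\cdot)-\eta$ if $g(x)\le L$, and is at most $P(x,\cdot)+\eta$ if $g(x)>L$. Integrating $V$ against (6) and using (3) gives

$$
\|P(x,\cdot)-\eta\|_V\le(a+b-c)+\Big(\gamma+\frac{2c}{L}\Big)g(x)\le rV(x),
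$$

where $r=\max\{1-(c-b)/a,\ \gamma+2c/L\}<1$. Let $\mu$ and $\mu'$ be probability measures that integrate $g$. Since $\mu-\mu'$ has total mass zero,

$$
\|\mu P-\mu'P\|_V=\Big\|\int\big(P(x,\cdot)-\eta\big)\,(\mu-\mu')(dx)\Big\|_V\le r\,\|\mu-\mu'\|_V .
$$

The probability measures that integrate $g$ form a closed subset of the Banach space of signed measures with finite $V$-norm, and $P$ preserves this subset by (3). The contraction mapping principle now gives a fixed point $\Psi$ in it, together with (5). In particular $P^t(x,A)\to\Psi(A)$ for all $x$ and $A$, so by dominated convergence no other distribution is stationary. $\Box$

**Proof of Theorem 1(a).** Take $g(x)=\|x\|^2$. For standardized errors,

$$
Pg(x)=\|M(x)\|^2+\frac{\|S(x)\|^2}{nm}.
$$

For other errors, Minkowski's inequality gives $Pg(x)\le\big(\|M(x)\|+\sigma\|S(x)\|/\sqrt{nm}\big)^2$. In either case the right side is at most $\gamma g(x)$ outside $C$, by (C1) and (C2), and is bounded on $C$ by continuity. Hence (3) holds for some $b>0$.

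Fix $L>2b/(1-\gamma)$. The transition density

$$
p(x,y)=\frac{(nm)^{k/2}}{|\det S(x)|}\,f\Big(\sqrt{nm}\,S(x)^{-1}\big(y-M(x)\big)\Big)
$$

is continuous and positive, so it has a minimum $\delta>0$ on the compact set $\{\|x\|^2\le L,\ \|y\|\le1\}$. Thus (4) holds with $\eta$ equal to $\delta$ times Lebesgue measure on the unit ball.

Lemma 1 gives $\Psi$ with $\Psi(g)<\infty$. Taking $\mu$ in (5) to be the point mass at $x$ gives $\|P^t(x,\cdot)-\Psi\|_V\le r^t\,(V(x)+\Psi(V))$. This implies (2), since $V$ lies between two positive multiples of $1+g$. $\Box$

The conditions $\sigma<\infty$ and $\gamma<1$ cannot be omitted. If $\sigma=\infty$ and $S$ is nonsingular, then $Pg\equiv\infty$, so no stationary distribution has a finite second moment. For the second condition, take $k=1$, standard normal errors and $M(x)=\rho x$. Let $S$ be smooth and positive with $S(x)^2\ge Kx^2$, with equality for $|x|\ge1$. A stationary distribution $\Psi$ has a positive density, so a finite second moment $v$ would satisfy

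$$
v=\rho^2v+\frac{\Psi(S^2)}{nm}>\gamma v .
$$

This forces $\gamma<1$. The threshold for standardized errors is therefore sharp.

## 4 Singular Noise

When $S$ is singular there may be no transition density, and (4) must be obtained for a power of $P$ from irreducibility and aperiodicity. The next lemma does this. It is a qualitative fact from the classical theory of small sets (Jain and Jamison 1967; Feigin and Tweedie 1985; Meyn and Tweedie 1993, Chapters 5 and 6). We include a proof, adapted from the classical arguments, to keep the note self-contained.

**Lemma 2.** *Let the chain (1) be irreducible and aperiodic, and let $X$ be the support of $\psi$. Then $P(x,X)=1$ for $x\in X$. For every non-empty compact $B\subset X$ there are $N\ge1$ and a non-zero measure $\eta$ such that $P^N(x,\cdot)\ge\eta$ for all $x\in B$.*

**Proof.** Since $M$ and $S$ are continuous, $P^th$ is continuous for bounded continuous $h$. Hence $P^t(\cdot,U)$ is lower semicontinuous for open $U$. The open set $\{x:P(x,X^c)>0\}$ is $\psi$-null because $\psi P\le2\psi$, so it does not meet $X$. This proves the first assertion, and from now on we work in $X$ with its relative topology.

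If $\psi(A)>0$, then $\{x:P^t(x,A)>0\}$ has positive $\phi$-measure for some $t\ge0$, so $A$ is accessible. In particular, every non-empty open subset of $X$ is accessible.

*Step 1: a lower bound on an accessible set.* For $t\ge1$, let $p_t(x,\cdot)$ be the density of the part of $P^t(x,\cdot)$ that is absolutely continuous with respect to $\psi$. Taking limits of ratios over dyadic cubes gives a jointly measurable version. For each $x$, some $p_t(x,\cdot)$ has positive integral, since otherwise one $\psi$-null set would carry all the $P^t(x,\cdot)$ and its complement would not be accessible. By Fubini's theorem, there are therefore $i,j\ge1$ and $\delta>0$ such that

$$
G=\{(x,y,z):p_i(x,y)>\delta,\ p_j(y,z)>\delta\}
$$

has positive $\psi^{\otimes3}$-measure.

Cover $G$ by countably many measurable boxes of total measure less than $\frac43\psi^{\otimes3}(G)$. Then $G$ fills more than three quarters of one of them, say $I\times J\times I'$. Let $A$ be the set of $x\in I$ for which $p_i(x,\cdot)>\delta$ on more than three quarters of $J$. Let $A'$ be the set of $z\in I'$ for which $p_j(\cdot,z)>\delta$ on more than three quarters of $J$. Both sets have positive $\psi$-measure, again by Fubini's theorem. For $x\in A$ and $z\in A'$, the two subsets of $J$ overlap in at least half of $J$, so

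$$
\int p_i(x,y)\,p_j(y,z)\,\psi(dy)\ge\tfrac12\delta^2\psi(J).
$$

Thus $P^{i+j}(x,\cdot)\ge\nu$ for all $x\in A$, where $\nu=\frac12\delta^2\psi(J)\,\psi(\cdot\cap A')\neq0$.

*Step 2: a lower bound on an open set.* Since $A$ is accessible, the sets $\{x:P^s(x,\cdot)\ge\nu/l\}$, for integers $s,l\ge1$, cover $X$. They are closed, because the inequality can be tested on non-negative bounded continuous functions. By Baire's theorem, one of them contains a non-empty open set $U$. After rescaling $\nu$, we have

$$
P^s(x,\cdot)\ge\nu,\qquad x\in U. \tag{7}
$$

*Step 3: a common time.* The open sets $O_t=\{x:P^t(x,U)>0\}$, $t\ge1$, cover $X$. Let $T=\{u\ge1:U\subset O_u\}$. Then $O_t\subset O_{t+u}$ for $u\in T$, so $T$ is closed under addition.

If $O_t\cap O_{t'}$ is non-empty, it is accessible, and so $\nu P^v(O_t\cap O_{t'})>0$ for some $v$. By (7), both $s+v+t$ and $s+v+t'$ then belong to $T$. It follows that $T$ is non-empty (take $t=t'$), and that $O_t$ can meet $O_{t'}$ only if $t\equiv t'$ modulo $d=\gcd T$.

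The sets $D_i=\bigcup_{t\equiv-i\ (\mathrm{mod}\ d)}O_t$ therefore partition $X$. Since $P(x,O_t)>0$ implies $x\in O_{t+1}$, the set $D_{i+1}$ can be entered only from $D_i$. Hence $P(x,D_{i+1})=1$ on $D_i$, and all the $D_i$ are non-empty. Aperiodicity gives $d=1$, so $T$ contains all large integers.

By compactness, $B$ is covered by finitely many $O_t$, and these are all contained in $O_w$ for large $w$. The lower semicontinuous function $P^w(\cdot,U)$ then has a minimum $\alpha>0$ on $B$. By (7), $P^{w+s}(x,\cdot)\ge\alpha\nu$ for all $x\in B$. $\Box$

The passage from $P^N$ back to $P$ is standard; see, for example, Attali (2026).

**Proof of Theorem 1(b).** The verification of (3) for $g(x)=\|x\|^2$ did not use nonsingularity. With $b'=b/(1-\gamma)$, iteration gives $P^jg\le\gamma g+b'$ for all $j\ge1$. Choose $L>2b'/(1-\gamma)$ so large that $B=\{x\in X:g(x)\le L\}$ is non-empty, and take $N$ and $\eta$ from Lemma 2. For any $x\in B$ we have $\eta(1+g)\le1+P^Ng(x)<\infty$.

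Lemma 1 therefore applies to $P^N$ on $X$, and gives a unique stationary distribution $\Psi$, with $\Psi(g)<\infty$. Since $\Psi P$ is also stationary for $P^N$, we have $\Psi P=\Psi$. Uniqueness for $P$ follows from uniqueness for $P^N$.

Finally, write $t=j+qN$ with $0\le j<N$. Applying (5) to $P^N$ and $\mu=P^j(x,\cdot)$ gives

$$
\|P^t(x,\cdot)-\Psi\|_V\le r^q\,\big(V(x)+b'+\Psi(V)\big).
$$

Since $r^q\le r^{-1}(r^{1/N})^t$, this proves (2) with rate $r^{1/N}$. $\Box$

For an arbitrary irreducibility measure, the restriction to $x\in X$ cannot be removed. Take $k=1$, $M=0$ and standard normal errors. Let $S$ be smooth, with $0\le S(x)\le|x|/2$, and vanish exactly on $\{0\}\cup[1,2]$. The state $0$ is absorbing and accessible, so the chain is irreducible and aperiodic with $X=\{0\}$. Started at $1/2$, it can almost surely reach $0$ only through $[1,2]$. The probability that it ever does so is at most $\sum_{t\ge1}E\theta_t^2\le\sum_{t\ge1}4^{-t-1}=1/12$, so it does not converge in total variation from that point.

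## References

Attali, J.-G. (2026). A route to Harris ergodicity for non-Feller Markov kernels. arXiv:2606.23222.

Cañizo, J. A. and Mischler, S. (2023). Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. *Journal of Functional Analysis* 284, 109830. arXiv:2110.09650.

Celeux, G. and Diebolt, J. (1985). The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Computational Statistics Quarterly* 2, 73–82.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B* 39, 1–38.

Feigin, P. D. and Tweedie, R. L. (1985). Random coefficient autoregressive processes: a Markov chain analysis of stationarity and finiteness of moments. *Journal of Time Series Analysis* 6, 1–14.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Progress in Probability 63, 109–117. Basel: Birkhäuser. arXiv:0810.2777.

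Hervé, L. and Ledoux, J. (2020). V-geometrical ergodicity of Markov kernels via finite-rank approximations. *Electronic Communications in Probability* 25, no. 23, 1–12.

Hervé, L. and Ledoux, J. (2023). Rate of convergence of Nummelin-type representation of the invariant distribution of a Markov chain via the residual kernel. *Electronic Communications in Probability* 28, no. 58, 1–13.

Ip, E. H. (2002). On single versus multiple imputation for a class of stochastic algorithms estimating maximum likelihood. *Computational Statistics* 17, 517–524.

Ipsen, I. C. F. and Selee, T. M. (2011). Ergodicity coefficients defined by vector norms. *SIAM Journal on Matrix Analysis and Applications* 32, 153–200.

Jain, N. and Jamison, B. (1967). Contributions to Doeblin's theory of Markov processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 8, 19–40.

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. London: Springer.

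Nummelin, E. (1984). *General Irreducible Markov Chains and Non-negative Operators*. Cambridge: Cambridge University Press.

Rosenthal, J. S. (2002). Quantitative convergence rates of Markov chains: a simple account. *Electronic Communications in Probability* 7, 123–128.

Wei, G. C. G. and Tanner, M. A. (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *Journal of the American Statistical Association* 85, 699–704.
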